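# Beating Wavelet Shrinkage at Every Threshold: The Sharp Energy Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet Shrinkage biases large coefficients and erases small ones. The main theorem of *Splitted Wavelet Differential Inclusion* states that a splitting estimator has smaller loss with high probability. That theorem needs separated strong and weak coefficients and a parameter chosen from the unknown signal, and it covers only thresholds $\lambda\ge\sqrt{\log n}$. We construct one data-driven estimator that beats **all** thresholds simultaneously, including the one that minimizes the realized loss. It does so with probability tending to one whenever the coefficient vector satisfies
$$\frac{\sqrt{n\log n}}{\log\log n}\ \ll\ \|\theta\|_2^2\ \ll\ \frac{n^{5/3}}{(\log n)^{1/3}} .$$
No other assumption on $\theta$ is needed, and no estimator can extend either end of this window. Over all of $\mathbb R^n$, we show that the minimax excess loss over the best threshold, at any fixed and sufficiently high confidence, has exact order $\log n/(\log\log n)^2$.

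## 1 Introduction

Wavelet Shrinkage (Donoho & Johnstone, 1994; 1995) denoises a signal by soft-thresholding its empirical wavelet coefficients. A large threshold biases the strong coefficients and removes the weak ones, while a small threshold lets noise through. The *Splitted Wavelet Differential Inclusion* (SWDI) of Anonymous keeps the large coefficients and shrinks the others linearly. Its Theorem 4.6 states that, with high probability, this estimates the whole signal more accurately than soft thresholding at any $\lambda\ge\sqrt{\log n}$.

This comparison omits the strongest competitors, since the best threshold is far below $\sqrt{\log n}$ when weak coefficients are numerous. It also uses a shrinkage parameter that depends on the unknown signal, and it excludes coefficients between the weak and strong ranges. We remove these restrictions and determine the energy range on which the resulting comparison can be won. Our contributions are as follows.

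- We give a data-driven estimator whose realized loss is strictly below that of every soft threshold, with probability tending to one, throughout the window above. Each end of the window can also be replaced by a simple structural condition.
- We prove that both ends are sharp for all estimators, including the logarithmic factors.
- We determine the order of the minimax high-probability excess loss over the best threshold, with no restriction on the signal.

## 2 Related Work

**Adaptive thresholds.** Donoho & Johnstone (1995) choose the threshold by the unbiased risk estimate of Stein (1981). Their oracle inequality has a remainder of order $\sqrt n$ times a power of $\log n$. The closest benchmark to ours is in Theorem 2 of Jiang & Zhang (2014). They show that an FDR threshold has risk $(1+o(1))$ times the expected loss of the loss-minimizing threshold, when the best threshold risk is $\gg\log n$ and $\ll n$. These results approach the benchmark but do not beat it.

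**Larger classes of rules.** Lava (Chernozhukov et al., 2017) combines a sparse and a dense component. Jiang (2026) proves oracle consistency at scale $o(n)$ for a class of shrinkage-thresholding rules. Jiang & Zhang (2009) attain the risk of the best separable rule up to a factor $1+o(1)$, when that risk is $\gg(\log n)^{9/2}(\sqrt{\log n}\vee\|\theta\|_\infty)$. In that range they beat soft thresholding in risk whenever it is suboptimal by a constant factor. For compactly supported priors, Chen & Wu (2026) obtain the optimal total empirical Bayes regret $(\log n/\log\log n)^2$. Our benchmark is different: we compare realized losses, and we include unbounded signals for which soft thresholding is nearly Bayes.

**Borrowed ideas.** Comparing realized losses goes back to Pitman (1937). Switching rules by a preliminary test follows SureShrink, and one of our branches is the estimator of James & Stein (1961). Standardized tail counts and truncated second moments come from sparse detection (Ingster, 1997; Donoho & Jin, 2004). Our corrections quantify the classical fact that soft thresholding, having a kink, is not a Bayes rule under Gaussian noise. Band-limited kernels were used for Gaussian empirical Bayes by Zhang (1997).

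## 3 Preliminary

**Problem Setup.** After an orthogonal wavelet transform and division by the known noise level, we observe
$$\omega=\theta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),\qquad\theta\in\mathbb R^n .$$
The loss of an estimate $d$ is $L(d)=\|d-\theta\|^2$. A scalar rule $\delta$ is applied coordinatewise, and has loss $L(\delta)$ and risk $R(\delta)=\mathbb EL(\delta)$. Put
$$t=\sqrt{2\log n},\quad \ell=\log t,\quad r_n=t^2/\ell^2,\quad a_n=\sqrt{nr_n},\quad b_n=n^{5/3}t^{-2/3}.$$
We write $s(y)$ for the sign of $y$, $s_i=s(\omega_i)$, and $\varphi,\bar\Phi$ for the standard normal density and tail. The letters $c,C$ denote positive absolute constants, and $n$ is large. The signal may depend on $n$.

**Wavelet Shrinkage via Soft-Thresholding.** Let $\eta_\lambda(y)=s(y)(|y|-\lambda)_+$, with loss $L(\lambda)$ and risk $R(\lambda)$. Our benchmark is
$$L^*=\inf_{\lambda\ge0}L(\lambda).$$
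It is at most the loss of any data-driven choice of a common threshold.

Let $m(y)=\#\{i:|\omega_i|>y\}$ and $M(y)=\mathbb Em(y)$. We also use
$$f(y)=-M'(y)=\sum_i[\varphi(y-\theta_i)+\varphi(y+\theta_i)],\qquad q=f(0),$$
$$D=\sum_i(\theta_i^2\wedge1),\qquad V=\sum_i(1+\theta_i^2)e^{-\theta_i^2/4},\qquad I=\{i:|\theta_i|\le2t\}.$$
Stein's identity gives
$$R(\lambda)=n+\sum_i\mathbb E\big[\omega_i^2\wedge\lambda^2-2\cdot\mathbf 1\{|\omega_i|\le\lambda\}\big],\qquad R'(\lambda)=2\lambda M(\lambda)-2f(\lambda).\tag{1}$$

## 4 Corrected Wavelet Shrinkage

We first test whether some rule in a fixed list is certifiably better than all thresholds (Sec. 4.1). With high probability the test can fail only for two types of signal, which we treat in Sec. 4.2 and Sec. 4.3. The main theorems are in Sec. 4.4, and all proofs are in the appendix.

### 4.1 Correcting the Kink

Let $\chi(v)=\frac1{10}(1-v^2)(1-5v^2)\mathbf 1\{|v|\le1\}$. For $0<\lambda\le t$ and $w=\lambda t^{-5}$, define
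$$\delta_\lambda(y)=\eta_\lambda(y)+s(y)\,w\,\chi\big((|y|-\lambda)/w\big),\qquad\delta_0=\eta_0 .$$

**Proposition 4.1.** *For all $\theta$ and $\lambda\in[0,t]$, $R(\delta_\lambda)\le R(\lambda)-\lambda^3t^{-15}f(\lambda)/100+1$.*

Let $\Lambda=\{jt/n^2:0\le j\le n^2\}$. The list $\mathcal D$ consists of the rules $\delta_\lambda$ for $\lambda\in\Lambda$, together with
$$\delta^a(y)=\eta_t(y)+n^{-1/4}s(y)(|y|\wedge1),\qquad\delta^b(y)=y+ye^{-y^2/2}.$$
The *level* $\lambda_\delta$ of a rule is $\lambda$ for $\delta_\lambda$ and $\eta_\lambda$, and $0$ for $\delta^a$ and $\delta^b$. Define
$$U(\delta)=\sum_i\big[(\delta(\omega_i)-\omega_i)^2+2\delta'(\omega_i)-1\big],$$
$$\hat p(\lambda)=t^4\sqrt{m(\lambda)+t^4},\qquad p(\lambda)=t^4\sqrt{M(\lambda)+t^4}.$$
The test is
$$\min_{\delta\in\mathcal D}\{U(\delta)+\hat p(\lambda_\delta)\}<\min_{\lambda\in\Lambda}\{U(\eta_\lambda)-\hat p(\lambda)\}.\tag{2}$$
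Let $\hat\delta$ attain the minimum on the left.

For the analysis, fix a minimizer $\lambda^\circ$ of $R-2p$ on $[0,t]$ and a sufficiently large absolute constant $C_*$. We call $\theta$

- *sparse* if $M(\lambda^\circ)\le t^{39}$ and $D\le n^{0.76}$;
- *diffuse* if $q\le C_*n^{8/9}$ and $V\le C_*(q+t^4\sqrt n)$.

**Proposition 4.2.** *The following holds on an event of probability $1-o(1)$, uniformly in $\theta$. If (2) holds, then $L(\hat\delta)\le L^*-t^6$. If (2) fails, then $\theta$ is sparse or diffuse.*

### 4.2 Tail Counts for Sparse Signals

For sparse signals the best threshold lies in a thin band below $t$. We use linear shrinkage under this band, as SWDI does, and a new rule inside it.

Let $K=\lceil43\ell\rceil$ and $\tau=t-K/t$. For $0\le k<K$, define
$$A_k=\Big(t-\frac{k+1}t,\ t-\frac kt\Big],\quad m_k=\#\{i:|\omega_i|\in A_k\},\quad\mu_k=n\mathbb P(|\varepsilon_1|\in A_k),$$
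$$h_k=(1+\mu_k+m_k)^{-1/2},\qquad\hat W=\sum_k(m_k-\mu_k)h_k .$$
For $1\le x\le\ell^{1/4}$, put $\rho=x^2\sqrt{r_n/n}$ and $\alpha=xt\ell^{-2}(\hat W+2x\sqrt\ell)_+$. Set
$$\hat\theta^{\,\rm sp}_i(x)=\begin{cases}\rho\,\omega_i,&|\omega_i|\le\tau,\\ s_i\,\alpha h_k,&|\omega_i|\in A_k,\\ \eta_{0.9t}(\omega_i),&|\omega_i|>t.\end{cases}$$

**Proposition 4.3.** *There is an absolute constant $x_0\ge1$ with the following property. For sparse $\theta$ there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C$ such that, with probability $1-o(1)$ uniformly in $\theta$, all $x$ with $x_0\vee\Xi\le x\le\ell^{1/4}$ satisfy*
$$L(\hat\theta^{\,\rm sp}(x))-L^*\le Cx^4r_n-x^2r_n\frac{\|\theta_I\|^2}{a_n}-\frac{t^2}{200}\,m(t).\tag{3}$$

### 4.3 High-Frequency Correction for Diffuse Signals

For diffuse signals the best threshold is near zero, and the available gain may be too small for (2) to detect.

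Fix a real odd Schwartz function $\kappa$ whose Fourier transform vanishes on $[-1,1]$ and which satisfies $\int s\kappa=\int\kappa^2=:\gamma>0$. One example is a suitable positive multiple of $\int_1^2z(\xi)\sin(\xi v)\,d\xi$, where $z\ge0$ is a smooth bump supported in $(1,2)$. Define
$$\psi(y)=\kappa(2ty)e^{-y^2/2},\qquad\hat q=n^{1/9}\,\#\{i:|\omega_i|\le n^{-1/9}\},$$
$$\hat\theta^{\,\psi}_i=\omega_i-\frac{\hat q}n\big(s_i-\psi(\omega_i)\big),\qquad\hat\theta^{\,\rm JS}=\Big(1-\frac n{\|\omega\|^2}\Big)\omega .$$
Let $\hat\theta^{\,\rm df}$ equal $\hat\theta^{\,\rm JS}$ on the event $\mathcal H=\{n^2/\|\omega\|^2\ge4\hat q^2/n+n^{1/4}\}$, and $\hat\theta^{\,\psi}$ otherwise.

**Proposition 4.4.** *Let $\Delta=q^3/(n^2t)$. Along any sequence of diffuse signals,*
$$L(\hat\theta^{\,\psi})-L^*\le O_P(1)-\gamma\Delta/8,\qquad\mathbb P\big(\mathcal H,\ L(\hat\theta^{\,\rm JS})>L^*-n^{1/4}/3\big)\to0 .$$
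*If also $\Delta=O(1)$ and $\|\theta\|^2=o(b_n)$, then $\mathbb P(\mathcal H)\to1$.*

### 4.4 Recovery of the Whole Signal

The estimator $\hat\theta(x)$ is defined in three steps.

1. If (2) holds, return $\hat\delta(\omega)$.
2. Otherwise, if $m(1)\le n/2$, return $\hat\theta^{\,\rm sp}(x)$.
3. Otherwise, return $\hat\theta^{\,\rm df}$.

The data-driven version is $\hat\theta=\hat\theta(\hat x)$. Here $\hat x^4=\ell$ if $m(t)\ge1$. Otherwise $\hat x^4$ is the projection of $(\|\omega\|^2-n)/a_n$ onto $[1,\ell]$.

**Theorem 4.5.**

1. ***Dominance at Every Threshold.*** *Suppose a sequence of signals satisfies both of the following conditions:*

   *(L) $\|\theta\|^2/a_n\to\infty$, or $\max_i|\theta_i|>2t$ for all $n$;*

   *(U) $\|\theta\|^2/b_n\to0$, or $q^3/(n^2t)\to\infty$.*

   *Then $L^*-L(\hat\theta)\to+\infty$ in probability. In particular,*
   $$\mathbb P\big(\|\hat\theta-\theta\|<\|\eta_\lambda(\omega)-\theta\|\ \text{ for all }\lambda\ge0\big)\to1 .$$

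2. ***Excess Loss for Every Signal.*** *For each fixed $x\ge x_0$,*
   $$\inf_{\theta\in\mathbb R^n}\mathbb P\big(L(\hat\theta(x))\le L^*+Cx^4r_n\big)\ge1-C/x-o(1).$$

*Remark 4.6.* In the signal model of SWDI, a single strong coefficient gives (L), and so do $\gg a_n$ weak ones. Condition (U) holds as soon as $n^{0.7}$ coefficients are null, however large the others are. Item 1 strengthens the whole-signal comparison of SWDI in these settings. The sparse parameter of SWDI, which targets only the strong coefficients, can still be reported alongside $\hat\theta$.

**Theorem 4.7.** *For each $Q\ge1$ there is $c_Q>0$ such that, for all large $n$ and every estimator $\tilde\theta$, the following hold.*

1. ***Low Energy.*** *Some $\theta$ with $Qa_n\le\|\theta\|^2\le2Qa_n$ has $\mathbb P(L(\tilde\theta)>L^*+Qr_n)\ge c_Q$.*
2. ***High Energy.*** *Some $\theta$ with $b_n/(2Q)\le\|\theta\|^2\le b_n/Q$ has $\mathbb P(L(\tilde\theta)\ge L^*)\ge c_Q$.*

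**Corollary 4.8.** *Let $\underline e_n\le n\le\bar e_n$. There are estimators $\tilde\theta$ with*
$$\inf_{\underline e_n\le\|\theta\|^2\le\bar e_n}\mathbb P\big(L(\tilde\theta)<L^*\big)\to1$$
*if and only if $\underline e_n/a_n\to\infty$ and $\bar e_n/b_n\to0$.*

*Moreover, for each sufficiently small fixed $\beta>0$, the minimax $(1-\beta)$-quantile of $L(\tilde\theta)-L^*$ over $\mathbb R^n$ has order $\log n/(\log\log n)^2$.*

## 5 Conclusion

A single data-driven estimator beats Wavelet Shrinkage at every threshold on the energy window $a_n\ll\|\theta\|^2\ll b_n$, and this window cannot be enlarged. The two ends have different causes. At the lower end, thresholding profits from spikes whose presence cannot be reliably detected. At the upper end, it lies within bounded distance of a Bayes rule.

**Limitations and Future Work.** The results are asymptotic, and the logarithmic margins in (2) are too conservative for practical sample sizes. We assume an orthogonal transform, a known noise level and a threshold common to all coefficients. We do not treat level-dependent thresholds or unknown variance.

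## References

Anonymous. Splitted Wavelet Differential Inclusion. Manuscript under double-blind review.

J. Chen and Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

V. Chernozhukov, C. Hansen and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.*, 45, 2017.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32, 2004.

D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

D. Donoho and I. Johnstone. Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.*, 90, 1995.

Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6, 1997.

W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, 1961.

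Wei Jiang. Approximate risk minimization over shrinkage-thresholding rules in normal mean estimation. arXiv:2607.06367, 2026.

Wenhua Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37, 2009.

Wenhua Jiang and C.-H. Zhang. Adaptive threshold estimation by FDR. arXiv:1312.7840, 2014.

E. Pitman. The "closest" estimates of statistical parameters. *Proc. Cambridge Philos. Soc.*, 33, 1937.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1981.

C.-H. Zhang. Empirical Bayes and compound estimation of normal means. *Statist. Sinica*, 7, 1997.

# Appendix

## A Supporting Lemmas

**Lemma A.1** (Bernstein's inequality). *If the $X_i$ are independent, $|X_i|\le b$ and $\sum_i\operatorname{Var}X_i\le v$, then $|\sum_i(X_i-\mathbb EX_i)|\le C(\sqrt{vz}+bz)$ with probability at least $1-2e^{-z}$.*

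**Lemma A.2.** *For $y\ge0$ and $j\le3$,*
$$|f^{(j)}(y)|\le Ct^j(f(y)+1),\qquad f(y)\le Ct(M(y)+1),\qquad M(y)\ge2n\bar\Phi(y).$$
*Hence $\log(1+f)$ and $\log(1+M)$ are $Ct$-Lipschitz. Also, $f+|f''|\le CV$ on $[0,2]$, and*
$$R(\lambda)-n\ge cn(\lambda\wedge1)^2-CV(\lambda\wedge1).\tag{4}$$

*Proof.* For $|z|\le4t$ we have $|\varphi^{(j)}(z)|\le Ct^j\varphi(z)$ and $\varphi(z)\le Ct\bar\Phi(z)$. The terms with $|y\pm\theta_i|>4t$ contribute $o(1)$ in total to $f^{(j)}$. This gives the first two bounds. The third holds because $\mathbb P(|\omega_i|>y)$ is smallest at $\theta_i=0$. The bound on $[0,2]$ holds term by term.

The bracket in (1) is at least $(\lambda\wedge1)^2$ when $|\omega_i|>2$, and at least $-2\cdot\mathbf 1\{|\omega_i|\le\lambda\wedge2\}$ otherwise. Since $M(2)\ge cn$, (4) follows. ∎

**Lemma A.3.** *Let $U_0=\sum_{i\in I}(\omega_i^2-1-\theta_i^2)$. There is an event $\mathcal G$, of probability $1-o(1)$ uniformly in $\theta$, on which the following hold.*

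1. *$\max_i|\varepsilon_i|\le t$, and $L^*=L(\hat\lambda)$ for some $\hat\lambda\in[0,t]$.*
2. *Every $\delta\in\mathcal D\cup\{\eta_\lambda:\lambda\in\Lambda\}$ satisfies*
$$|L(\delta)-R(\delta)|+|U(\delta)-U_0-R(\delta)|+|\hat p(\lambda_\delta)-p(\lambda_\delta)|\le Cp(\lambda_\delta)/t .$$
3. *$|L(\lambda)-R(\lambda)|\le p(\lambda)$ on $[0,t]$, and $\min_{\lambda\in\Lambda}L(\lambda)=L^*+o(1)$.*

*Proof.* We have $\mathbb P(\max_i|\varepsilon_i|>t)\le C/t$. Off this event $s_i\theta_i\ge|\omega_i|-t$, so no coordinate benefits from raising the threshold above $t$. This proves item 1.

For item 2, fix a rule $\delta$ of level $\lambda$. It is $C$-Lipschitz, so $\mathbb EU(\delta)=R(\delta)$. It also satisfies $|\delta(y)-y|\le t+1$ and vanishes for $|y|\le\lambda-1/t$.

For $i\in I$, subtract $\theta_i^2$ from the $i$th summand of $L(\delta)$, and subtract $\omega_i^2-1$ from that of $U(\delta)$. All summands are then bounded in absolute value by
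$$C(t^2+\varepsilon_i^2)\,\mathbf 1\{i\notin I\text{ or }|\omega_i|>\lambda-1/t\}.$$
Since $|I^c|\le2M(t)$, Lemma A.2 shows that these indicators have total expectation at most $C(M(\lambda)+1)$.

Truncating at $|\varepsilon_i|\le3t$ changes the total mean by $o(1)$. Lemma A.1 with $z=5t^2$ then bounds both deviations by $Ct^3\sqrt{M(\lambda)+t^4}$. It also gives $|m(\lambda)-M(\lambda)|\le Ct\sqrt{M(\lambda)+t^4}$, whence $|\hat p-p|\le Ct^5\le Cp/t$. A union bound over the $O(n^2)$ rules proves item 2.

Item 3 follows because $L$, $R$ and $p$ are $Cnt^2$-Lipschitz on $[0,t]$, and $\Lambda$ has mesh $t/n^2$. ∎

## B Proof of Section 4.1

*Proof of Proposition 4.1.* Assume $\lambda>0$. Let $h(y)=w\chi((y-\lambda)/w)$ and
$$g(y)=\sum_i\theta_i[\varphi(y-\theta_i)-\varphi(y+\theta_i)]=yf(y)+f'(y).$$
Then
$$R(\delta_\lambda)-R(\lambda)=\int_0^\infty(2h\eta_\lambda+h^2)f-2\int_0^\infty hg .$$
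Direct integration gives $\int\chi=\int v\chi=0$, $\int v_+\chi=-1/60$ and $\int\chi^2\le1/50$.

Note that $w\le t^{-4}$. On the support of $h$, Lemma A.2 gives $|f-f(\lambda)|\le Ctw(f(\lambda)+1)$ and $|g''|\le Ct^3(f(\lambda)+1)$. The first integral is therefore at most $-w^3f(\lambda)/75+Ctw^4(f(\lambda)+1)$. Since $h$ is orthogonal to affine functions,
$$\Big|\int hg\Big|\le Cw^4t^3(f(\lambda)+1)\le Cw^3(f(\lambda)+1)/t .$$
Adding the two bounds proves the claim. ∎

*Proof of Proposition 4.2.* Work on $\mathcal G$. Suppose (2) holds. Lemma A.3 and $p\ge t^6$ give $L(\hat\delta)\le\min_{\Lambda}L(\lambda)-(2-o(1))t^6\le L^*-t^6$.

Suppose (2) fails. Lemma A.3 then gives the deterministic inequalities
$$R(\delta)+2p(\lambda_\delta)\ge R(\lambda^\circ)-2p(\lambda^\circ)\qquad(\delta\in\mathcal D).\tag{5}$$
By (1),
$$(R-2p)'=2\lambda M-2f+t^4f/\sqrt{M+t^4}.\tag{6}$$
If $\lambda^\circ>0$, this derivative is nonpositive at $\lambda^\circ$. Hence $f(\lambda^\circ)\ge\lambda^\circ M(\lambda^\circ)$, which is also true when $\lambda^\circ=0$.

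Apply (5) and Proposition 4.1 at the grid point nearest to $\lambda^\circ$. Moving to that point changes $R$, $p$ and $\lambda^3f$ by $o(1)$. We obtain
$$(\lambda^\circ)^4M(\lambda^\circ)\le Ct^{19}\sqrt{M(\lambda^\circ)+t^4}.\tag{7}$$

**Case $\lambda^\circ\ge1$.** By (7), $M(\lambda^\circ)\le Ct^{38}$. For each $i$,
$$\mathbb E\big[s_i(|\omega_i|\wedge1)(\theta_i-\eta_t(\omega_i))\big]\ge c(\theta_i^2\wedge1)-Ct\,\mathbb P(|\omega_i|>t).$$
For $i\in I$, this follows from $\theta_i\mathbb E[s_i(|\omega_i|\wedge1)]\ge c(\theta_i^2\wedge1)$ and $\mathbb E|\eta_t(\omega_i)|\le Ct\,\mathbb P(|\omega_i|>t)$. For $i\notin I$, it follows from $|\theta_i-\eta_t(\omega_i)|\le t+|\varepsilon_i|$ and $\mathbb P(|\omega_i|>t)\ge1/2$. Therefore
$$R(\delta^a)\le R(t)+\sqrt n-cn^{-1/4}D+CtM(t).$$
By (1), $R(t)\le R(\lambda^\circ)+2t^2M(\lambda^\circ)$. Since $p\le Ct^4\sqrt n$, (5) yields $D\le Ct^4n^{3/4}$. So $\theta$ is sparse.

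**Case $\lambda^\circ<1$.** Now $M(\lambda^\circ)\ge cn$, and (7) gives $\lambda^\circ\le n^{-1/9}$. The derivative (6) is nonnegative at $\lambda^\circ$, so $f(\lambda^\circ)\le2n\lambda^\circ$. By Lemma A.2, $q\le Cn^{8/9}$. Hölder's inequality gives
$$V\le C\sum_i\varphi(\theta_i)^{1/3}\le Cn^{2/3}q^{1/3}=o(n).$$
Stein's identity and $y^2e^{-y^2}\le e^{-y^2/2}$ give
$$R(\delta^b)-n\le2^{-1/2}\sum_i(2-\theta_i^2/2)e^{-\theta_i^2/4}\le Cq-cV .$$
By (4), $R(\lambda^\circ)-n\ge-CV^2/n=-o(V)$. Now (5) yields $V\le C(q+t^4\sqrt n)$. So $\theta$ is diffuse. ∎

## C Proof of Section 4.2

*Proof of Proposition 4.3.* Let $J=\{i:|\theta_i|>t/20\}$, so that $|J|\le n^{0.76}$. Split $m_k=N_k+N_k^0$ into the counts from $J$ and from $J^c$. Put
$$\nu_k=\mathbb EN_k,\qquad W_k=N_kh_k,\qquad W=\sum_kW_k,\qquad\Xi=|\hat W-W|/\sqrt\ell .$$
We repeatedly use the identity
$$\varphi(z-v/t)=\varphi(z)\,e^{zv/t-v^2/(2t^2)}.\tag{8}$$
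With $z=t$, it shows that $\mu_k\asymp e^k/t$.

**Step 1: a good event.** For $i\notin J$ and $0\le y\le t$,
$$|e^{-\theta_i^2/2}\cosh(\theta_iy)-1|\le Ct^4n^{0.1}(\theta_i^2\wedge1).$$
Hence $\mathbb EN_k^0=\mu_k(1+O(n^{-0.1}))$. We also have $\sum_{i\notin J}|\theta_i|\le t\sqrt{nD}\le tn^{0.88}$. For $i\notin J$, $\mathbb P(|\omega_i|>\tau)\le n^{-0.9025+o(1)}$ and $\mathbb P(|\omega_i|>t)\le2\bar\Phi(t)+|\theta_i|\varphi(0.95t)$. Lemma A.2 gives $M(\tau)\le t^C$.

By Markov's inequality, union bounds and Lemma A.1 with $z=\ell$, the following hold together with $\mathcal G$, with probability $1-o(1)$.

- (a) $\max_{i\in J}|\varepsilon_i|\le0.9t$, and no $i\notin J$ has $|\omega_i|>t$.
- (b) $\sum_{i\notin J}|\theta_i|\mathbf 1\{|\omega_i|>\tau\}\le n^{-0.01}$, and $m(\tau)\le t^C$.
- (c) Each count $X\in\{N_k,N_k^0:k<K\}$ satisfies $|X-\mathbb EX|\le\mathbb EX/2+C\ell$.
- (d) $\sum_{i\in I}\theta_i\varepsilon_i\ge-t\|\theta_I\|$, and $\|\varepsilon\|^2\le1.5n$.

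Steps 3–5 take place on this event. By (a), every $i\in J$ with $\tau<|\omega_i|\le t$ has $t/20\le s_i\theta_i\le2t$.

**Step 2: $\mathbb E\Xi\le C$.** We have $\hat W-W=\sum_k(N_k^0-\mu_k)h_k$. Let $\bar h_k=(1+2\mu_k+N_k)^{-1/2}$. Given the coordinates in $J$, the sum $\sum_k(N_k^0-\mu_k)\bar h_k$ has mean $o(1)$ and variance at most $\sum_k\bar h_k^2\,\mathbb EN_k^0\le K$.

Moreover, $|h_k-\bar h_k|\le|N_k^0-\mu_k|(1+\mu_k)^{-3/2}$ and $\mathbb E(N_k^0-\mu_k)^2\le2\mu_k$. Replacing $\bar h_k$ by $h_k$ therefore costs at most $2\sum_k\mu_k(1+\mu_k)^{-3/2}\le C$ in expectation. Thus $\mathbb E|\hat W-W|\le C\sqrt\ell$.

**Step 3: $W$ controls each cell.** By (c), $N_k=W_k/h_k\le W_k(\sqrt{N_k}+C\sqrt{\mu_k}+C\sqrt\ell)$. Solving for $N_k$ and using (c) again,
$$N_k+\nu_k\le C\big(W^2+\ell+W_ke^{k/2}t^{-1/2}\big).\tag{9}$$
By (8), $\nu_k$ equals a positive combination of exponentials in $k$, up to a factor $1+o(1)$ that is uniform in $k<K$. Since $e^z+e^{-z}\ge2$, it follows that
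$$\nu_k\le e^{j/2}\nu_{k-j}+e^{-j/2}\nu_{k+j}\qquad(\ell\le k\le41\ell,\ 1\le j\le\ell).$$
Average over $j$, insert (9), and use $\sum_jW_{k+j}\le W$. With (c), this gives
$$N_k\le C\sqrt t\,(W^2+\ell)+\frac{Ce^{k/2}W}{\ell\sqrt t}\qquad(0\le k\le41\ell).\tag{10}$$
For $k<\ell$, (10) follows directly from (9).

**Step 4: the gain of the best threshold.** By Lemma A.3 and the definition of $\lambda^\circ$,
$$R(\lambda^\circ)-2p(\lambda^\circ)+p(\hat\lambda)\le R(\hat\lambda)-p(\hat\lambda)\le L(\hat\lambda)\le R(\lambda^\circ)+p(\lambda^\circ).$$
Thus $p(\hat\lambda)\le3p(\lambda^\circ)$, and so $2n\bar\Phi(\hat\lambda)\le M(\hat\lambda)\le10t^{39}$. By (8), $\hat\lambda=t-u/t$ with $0\le u\le41\ell$.

For a vector $d$, let $\Gamma(d)=\sum_{|\omega_i|\le t}(2\theta_id_i-d_i^2)$. In cell $k$ we have $|\eta_{\hat\lambda}|\le(u-k)_+/t$. If $u\ge2$, then $|\eta_{\hat\lambda}|\ge1/t$ in cell $\lfloor u\rfloor-2$, which holds at least $ce^u/t-C\ell$ observations. If $u<2$, then $e^u/t^3=o(1)$. Using (b) and then (10),
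$$\begin{aligned}\Gamma(\eta_{\hat\lambda}(\omega))&\le4\sum_{k\le u}(u-k)N_k-ce^u/t^3+1\\&\le C\ell^2\sqrt t\,(W^2+\ell)+\frac{Ce^{u/2}W}{\ell\sqrt t}-\frac{ce^u}{t^3}.\end{aligned}$$
Maximizing over $e^{u/2}$ gives, for an absolute constant $C_1$,
$$\Gamma(\eta_{\hat\lambda}(\omega))\le C_1r_n(W^2+1).\tag{11}$$

**Step 5: the gain of $\hat\theta^{\,\rm sp}(x)$.** We treat the three ranges of $|\omega_i|$ in turn.

*The band.* Since $\Xi\le x$, we have $W\le\alpha\ell^2/(xt)\le W+3x\sqrt\ell$. In particular $\alpha\le t^C$. Also $\sum_km_kh_k^2\le K$. By (b), the band contributes to $\Gamma$ at least
$$\alpha tW/10-\alpha^2K-o(1)\ge\Big(\frac x{10}-\frac{Cx^2}\ell\Big)r_nW^2-Cx^4r_n .$$
As $x^2/\ell\le\ell^{-1/2}$, this is at least $C_1r_nW^2-Cx^4r_n$ for $x\ge x_0:=20C_1+20$.

*Below the band.* All coordinates with $|\omega_i|\le\tau$ lie in $I$. At most $t^C$ members of $I$ have $|\omega_i|>\tau$, and each has $|\theta_i\omega_i|\le6t^2$. By (d), the contribution to $\Gamma$ is at least
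$$2\rho\big(\|\theta_I\|^2-t\|\theta_I\|-t^C\big)-\rho^2(2\|\theta_I\|^2+3n)\ge\rho\|\theta_I\|^2-4x^4r_n .$$
Here $\rho=x^2r_n/a_n$.

*Above the band.* If $|\omega_i|>t$, then $s_i\varepsilon_i\le0.9t$ by (a). The loss of $\eta_{\hat\lambda}$ at this coordinate exceeds ours by
$$(\hat\lambda-s_i\varepsilon_i)^2-(0.9t-s_i\varepsilon_i)^2\ge(\hat\lambda-0.9t)^2\ge t^2/200 .$$

Combining these three bounds with (11) proves (3). ∎

## D Proof of Section 4.3

*Proof of Proposition 4.4.* Let $T=\sum_is_i\varepsilon_i$. Then $\mathbb ET=q$ and $\operatorname{Var}T\le n$. Since $f'(0)=0$, Lemma A.2 gives $|\mathbb E\hat q-q|\le Cn^{-2/9}V$ and $\operatorname{Var}\hat q\le Cn^{1/9}V\le Cn$. Using $q=(n^2t\Delta)^{1/3}$, we get
$$\hat q=(1+o(1))q+O_P(\sqrt n),\qquad(\hat q-T)^2/n\le O_P(1)+o(\Delta).\tag{12}$$

**Step 1: the best threshold.** On $\mathcal G$, $L(\hat\lambda)\le L(0)$ implies $R(\hat\lambda)-n\le2p(0)$. By (4), $\hat\lambda\le\lambda_1:=C(q/n+t^2n^{-1/4})$.

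Comparing $\eta_\lambda(\omega_i)$ with $\omega_i-\lambda s_i$ gives the identity
$$L(\lambda)=\|\varepsilon\|^2-2\lambda T+n\lambda^2-\sum_i(\lambda-|\omega_i|)_+^2-2\int_0^\lambda\sum_i\theta_is_i\mathbf 1\{|\omega_i|\le v\}\,dv .$$
For $0\le y\le1$ we have $|\theta_i|\,|\varphi(y-\theta_i)-\varphi(y+\theta_i)|\le Cye^{-\theta_i^2/4}$ and $\theta_i^2\varphi(y\pm\theta_i)\le Ce^{-\theta_i^2/4}$. So for $v\le1$, the sum inside the integral has mean $O(v^2V)$ and variance $O(vV)$.

Consequently, the supremum over $\lambda\le\lambda_1$ of the absolute values of the last two terms has expectation at most $C(\lambda_1^3V+\sqrt{\lambda_1^3V})$. Moreover,
$$\lambda_1^3V\le t^C\big(n^{-1/9}\Delta+n^{-1/12}\Delta^{1/3}+n^{-1/4}\big)=o(1+\Delta).$$
Minimizing the quadratic part gives
$$L^*\ge\|\varepsilon\|^2-T^2/n-o_P(1+\Delta).\tag{13}$$

**Step 2: the corrected rule.** Put $X_1=\sum_i[2s_i\psi(\omega_i)-\psi(\omega_i)^2]$ and $X_2=\sum_i\varepsilon_i\psi(\omega_i)$. Expanding the square,
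$$L(\hat\theta^{\,\psi})=\|\varepsilon\|^2-\frac{T^2}n+\frac{(\hat q-T)^2}n+\frac{2\hat q}nX_2-\frac{\hat q^2}{n^2}X_1 .\tag{14}$$
Let
$$g_i(y)=e^{-y^2/2}\varphi(y-\theta_i)=(2\pi)^{-1/2}e^{-\theta_i^2/4}e^{-(y-\theta_i/2)^2}.$$
Then $g_i(0)=\varphi(\theta_i)$, and $|g_i|+|g_i'|+(y-\theta_i)^2g_i\le C(1+\theta_i^2)e^{-\theta_i^2/4}$. The substitution $v=2ty$ yields
$$\mathbb EX_1=\frac{\gamma q}{4t}+O(V/t^2),\qquad\operatorname{Var}X_1+\operatorname{Var}X_2\le CV/t .$$
The Fourier transform of $(y-\theta_i)g_i(y)$ is bounded by $C(1+|\xi|)e^{-\xi^2/4}$. That of $\kappa(2t\,\cdot)$ has bounded $L^1$ norm and vanishes for $|\xi|\le2t$. By Parseval's identity, $|\mathbb EX_2|\le Cnte^{-t^2}=o(1)$.

If $q\ge n^{0.6}$, then $V\le Cq$, and the last two terms of (14) sum to $O_P(\sqrt\Delta)-(\gamma/4+o_P(1))\Delta$. If $q<n^{0.6}$, then $V\le Cn^{0.6}$, both terms are $o_P(1)$, and $\Delta=o(1)$. In either case (12)–(14) give the first claim.

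**Step 3: the James–Stein branch.** On $\mathcal H$ we have $\|\omega\|^2\le n^{7/4}$. So $\mathbb P(\mathcal H)\to0$ along signals with $\|\theta\|>n^{0.9}$. Along the other signals, $\langle\omega,\varepsilon\rangle=(1+o_P(1))n$. Writing $G=n^2/\|\omega\|^2$, we obtain
$$L(\hat\theta^{\,\rm JS})=\|\varepsilon\|^2-(1+o_P(1))G .$$
By (12), (13) and $\Delta\le q^2/n$, we have $\|\varepsilon\|^2-L^*\le2\hat q^2/n+O_P(1)$. On $\mathcal H$ this is at most $G/2+O_P(1)$, and $G\ge n^{1/4}$. This proves the second claim.

Finally, if $\Delta=O(1)$, then $4\hat q^2/n+n^{1/4}=O_P(n^{1/3}t^{2/3})=O_P(n^2/b_n)$. If also $\|\theta\|^2=o(b_n)$, then $\|\omega\|^2=o_P(b_n)$, and so $\mathbb P(\mathcal H)\to1$. ∎

## E Proof of Section 4.4

*Proof of Theorem 4.5.* By passing to subsequences, we may assume that the signals are all sparse, all diffuse, or all of neither type. For item 2 we apply this to a nearly worst-case sequence.

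On $\mathcal G$, whenever (2) holds, Proposition 4.2 gives a gain of at least $t^6$. This settles signals of neither type.

For sparse signals, $M(1)\le0.32n+CD$. For diffuse signals, $M(1)\ge n-CV=n-o(n)$. By Chebyshev's inequality, the comparison of $m(1)$ with $n/2$ selects the correct branch with probability tending to one. It remains to bound the loss in that branch.

*Item 2.* For sparse signals, use (3) and $\mathbb P(\Xi>x)\le C/x$. For diffuse signals, use Proposition 4.4 and $r_n\to\infty$.

*Item 1, sparse signals.* If $m(t)\ge1$, then $\hat x^4=\ell$. The right side of (3) is then at most $Ct^2/\ell-t^2/200$, which tends to $-\infty$.

If $m(t)=0$ on $\mathcal G$, then $\max_i|\theta_i|\le2t$. So $\theta_I=\theta$, and (L) gives $Q_n:=\|\theta\|^2/a_n\to\infty$. Since $a_n\gg\sqrt n$, we have $\|\omega\|^2-n=(1+o_P(1))\|\theta\|^2$. Thus $(Q_n/2)\wedge\ell\le\hat x^4\le2Q_n$ outside an event of vanishing probability. The right side of (3) is at most $\hat x^2r_n(C\sqrt{2Q_n}-Q_n)$, which tends to $-\infty$.

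In both cases $\hat x$ diverges, so $\hat x\ge x_0\vee\Xi$ with probability tending to one, and (3) applies.

*Item 1, diffuse signals.* Pass to a further subsequence on which $\Delta\to\infty$ or $\Delta=O(1)$. In the first case, both branches of $\hat\theta^{\,\rm df}$ gain a diverging amount by Proposition 4.4. In the second case, (U) forces $\|\theta\|^2=o(b_n)$. Then $\mathbb P(\mathcal H)\to1$, and the gain is at least $n^{1/4}/3$ with probability tending to one. ∎

*Proof of Theorem 4.7, item 1.* Let $B\ge1$ be a constant, to be chosen in terms of $Q$. Define $\beta,\mu,\pi_n$ by
$$\beta^2=Qa_n/n,\qquad\mu=t/2+t/\ell,\qquad n\pi_n\varphi(t-\mu)=B\sqrt{t/\ell}.$$
Then $n\pi_n=n^{1/4+o(1)}$.

Consider two priors with independent, symmetric coordinates. Under the first, $|\theta_i|=\beta$. Under the second, $|\theta_i|=\mu$ (a *spike*) with probability $\pi_n$, and $|\theta_i|=\beta$ otherwise. Let $\mathbb P_0,\mathbb P_1$ be the corresponding joint laws of $(\theta,\omega)$. Under both, $Qa_n\le\|\theta\|^2\le2Qa_n$ with probability $1-o(1)$.

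Let $F=\{L(\tilde\theta)\le L^*+Qr_n\}$. It suffices to bound $\max_j\mathbb P_j(F^c)$ away from zero.

**Step 1: success under $\mathbb P_0$ forces a small estimate.** Given $\omega$, the $\theta_i$ are independent, with means $\beta\tanh(\beta\omega_i)$ and variances at most $\beta^2$. So with probability $1-o(1)$,
$$\langle\tilde\theta,\theta\rangle\le\|\tilde\theta\|(\beta^2\|\omega\|+1)\le2Q\sqrt{r_n}\,\|\tilde\theta\|.$$
Since $L^*\le\|\theta\|^2$, the event $F$ implies $\|\tilde\theta\|^2\le2\langle\tilde\theta,\theta\rangle+Qr_n$. Setting $\mathcal A=\{\|\tilde\theta\|\le5Q\sqrt{r_n}\}$, we conclude that $\mathbb P_0(\mathcal A^c)\le\mathbb P_0(F^c)+o(1)$.

**Step 2: change of measure.** Write $\varphi_z(y)=[\varphi(y-z)+\varphi(y+z)]/2$. The marginal densities of $\omega_i$ are $f_0=\varphi_\beta$ and $f_1=(1-\pi_n)\varphi_\beta+\pi_n\varphi_\mu$. Both are at least $\varphi/2$. By Mills' inequality,
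$$n\pi_n^2\int_{-t}^t\frac{\varphi_\mu^2}\varphi\le2n\pi_n^2e^{\mu^2}\bar\Phi(2\mu-t)\le\frac{2n\pi_n^2\varphi(t-\mu)^2}{(2\mu-t)\varphi(t)}\le CB^2 .\tag{15}$$
Hence $\int_{-t}^tf_1^2/f_0\le1+CB^2/n$. With $\Omega=\{\max_i|\omega_i|\le t\}$, Cauchy–Schwarz gives
$$\mathbb P_1(\mathcal A^c\cap\Omega)\le e^{CB^2}\,\mathbb P_0(\mathcal A^c)^{1/2}.$$

**Step 3: a threshold gains under $\mathbb P_1$.** A spike observed with the wrong sign and with $|\omega_i|>t/2$ requires $|\varepsilon_i|>t$. Such spikes contribute $o(1)$ to all probabilities and expectations in this step. By (8), the spikes with the correct sign have intensity
$$B(t\ell)^{-1/2}e^{(1/2-1/\ell)v-v^2/(2t^2)}\tag{16}$$
in the variable $v=t(t-|\omega_i|)$. Integrating over $v<0$, and using $n\bar\Phi(t-\beta)\to0$, gives $\mathbb P_1(\Omega)\to1$.

Take $\lambda=t-u/t$, where $e^{u/2}=c_0Bt^{5/2}\ell^{-1/2}$ and $c_0$ is a small absolute constant. Then $2\le u\le6\ell$. By (16), the number of correctly signed spikes with $v\in[u-2,u-1]$ is binomial with mean at least $cc_0B^2t^2/\ell$. Each contributes at least $2\mu/t\ge1$ to $2\langle\theta,\eta_\lambda(\omega)\rangle$. The other correctly signed spikes contribute nonnegatively, and the non-spikes contribute $O_P(\beta t^C)=o_P(1)$. Also,
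$$\mathbb E_1\|\eta_\lambda(\omega)\|^2\le Ce^u/t^3+o(1)=Cc_0^2B^2t^2/\ell+o(1).$$
For $c_0$ small enough, Chebyshev's and Markov's inequalities give an absolute $c_1>0$ with
$$\mathbb P_1\big(\|\theta\|^2-L^*\ge c_1B^2t^2/\ell\big)\ge3/4 .\tag{17}$$

**Step 4: a small estimate cannot match this gain.** Write $\theta=\theta'+\theta''$, where $\theta''$ contains the spikes. Given $\omega$, the coordinates are independent, with
$$|\mathbb E_1[\theta_i'\mid\omega]|\le\beta^2|\omega_i|,\quad\operatorname{Var}_1(\theta_i'\mid\omega)\le\beta^2,\quad\mathbb E_1[\,|\theta_i''|\mid\omega]=\mu\pi_n\frac{\varphi_\mu(\omega_i)}{f_1(\omega_i)}.$$
By Cauchy–Schwarz and (15),
$$\mathbb E_1\big[|\langle\tilde\theta,\theta\rangle|\mathbf 1_{\mathcal A\cap\Omega}\big]\le CQ\sqrt{r_n}\,\big(Q\sqrt{r_n}+\beta+Bt\big)\le CQBt^2/\ell .$$
On the intersection of $F$ with the event in (17), $2\langle\tilde\theta,\theta\rangle\ge c_1B^2t^2/(2\ell)$. Markov's inequality and Steps 1–3 now give, for an absolute constant $C_2\ge1$,
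$$\mathbb P_1(F)\le\frac14+\frac{C_2Q}B+e^{CB^2}\big(\mathbb P_0(F^c)+o(1)\big)^{1/2}+o(1).$$
Choose $B=4C_2Q$. Then either $\mathbb P_1(F^c)\ge1/4$, or $\mathbb P_0(F^c)$ is at least a positive constant depending only on $Q$. ∎

*Proof of Theorem 4.7, item 2.* Let $\lambda^2=3Qn/b_n$, so that $n\lambda^3/t=(3Q)^{3/2}$. We construct a prior whose posterior mean is within bounded distance of $\eta_\lambda(\omega)$.

**Step 1: the prior.** Fix a real even Schwartz function $\zeta$ with $\int\zeta=1$ and Fourier transform supported in $[-1,1]$. Let
$$H(v)=c_nt\,\zeta(tv/4)\,e^{-v^2/4},$$
where $c_n\to1/4$ is chosen so that $\int H=1$. For real $a$,
$$e^{iav-v^2/4}=\varphi*\big(\sqrt2\,e^{a^2+2iav-v^2/2}\big).$$
Only frequencies $|a|\le t/4$ occur in $\zeta(tv/4)$. Hence $H=\varphi*H_0$ for a real function $H_0$ with $\int H_0=1$ and $|H_0(v)|\le Ctn^{1/8}e^{-v^2/2}$.

Let $g_0(y)=\frac\lambda2e^{-\lambda|y|}$ and $g=g_0*H_0$. Since $|g_0(y-v)/g_0(y)-1|\le\lambda|v|e^{\lambda|v|}$,
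$$g/g_0=1+O(\lambda tn^{1/8})=1+o(1)\quad\text{uniformly}.$$
So $g$ is a probability density. Draw the $\theta_i$ independently from $g$. Then $\|\theta\|^2=(2+o_P(1))n/\lambda^2$, which lies in $[b_n/(2Q),b_n/Q]$ with probability tending to one.

**Step 2: the posterior mean.** The marginal density of $\omega_i$ is $\bar g=g_0*H=(1+o(1))g_0$. It satisfies
$$\bar g'(y)+\lambda s(y)\bar g(y)=\lambda\int[s(y)-s(y-v)]\,g_0(y-v)H(v)\,dv .$$
The integrand vanishes for $|v|<|y|$, so the right side is at most $C\lambda g_0(y)/(1+t|y|)$ in absolute value.

The posterior mean $\delta^*(y)=y+\bar g'(y)/\bar g(y)$ is therefore within $C\lambda/(1+t|y|)$ of $y-\lambda s(y)$. The latter is within $\lambda\mathbf 1\{|y|\le\lambda\}$ of $\eta_\lambda(y)$. Since $\bar g\le\lambda$,
$$\mathbb E\|\delta^*(\omega)-\eta_\lambda(\omega)\|^2\le Cn(\lambda^3/t+\lambda^4)\le CQ^{3/2}.$$
So for a constant $C_Q$, we have $\|\delta^*(\omega)-\eta_\lambda(\omega)\|\le C_Q$ with probability at least $1/2$.

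**Step 3: every move away from $\eta_\lambda$ can fail.** Given $\omega_i=y$, the density of $\theta_i-y$ at $z$ is proportional to $\varphi(z)g(y+z)/g_0(y)$. The ratio $g(y+z)/g_0(y)$ lies between $(1-o(1))e^{-\lambda|z|}$ and $(1+o(1))e^{\lambda|z|}$. The posterior variance is thus $1+o(1)$, uniformly in $y$.

Tilting this posterior by $e^{b\theta_i}$ gives the posterior at $y+b$. So the second derivative of its cumulant generating function lies in $[1/2,2]$ everywhere. For any unit vector $\mathbf u=\mathbf u(\omega)$, the variable $X=\langle\mathbf u,\theta-\delta^*(\omega)\rangle$ therefore satisfies
$$e^{b^2/4}\le\mathbb E[e^{-bX}\mid\omega]\le e^{b^2}\qquad(b\in\mathbb R).$$
For $b>0$, the Paley–Zygmund inequality applied to $e^{-bX}$ gives
$$\mathbb P\big(X\le-b/4+(\log2)/b\ \big|\ \omega\big)\ge e^{-4b^2}/4 .$$
Choose $b=b(Q)$ with $b/4-(\log2)/b\ge C_Q$. Let $d=\tilde\theta-\eta_\lambda(\omega)$, and let $\mathbf u$ be its direction, chosen arbitrarily if $d=0$. With probability at least $e^{-4b^2}/8$, we have $\langle d,\theta-\eta_\lambda(\omega)\rangle\le0$. On that event,
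$$L(\tilde\theta)=L(\lambda)+\|d\|^2-2\langle d,\theta-\eta_\lambda(\omega)\rangle\ge L(\lambda)\ge L^* .$$
The prior puts mass $1-o(1)$ on the required energy range, so some $\theta$ in that range satisfies the claim. ∎

*Proof of Corollary 4.8.* For sufficiency, apply item 1 of Theorem 4.5 to a nearly worst-case sequence in the window.

For necessity, suppose that $\underline e_n\le Qa_n$ or $\bar e_n\ge b_n/Q$ along a subsequence, for some fixed $Q\ge1$. The window then contains one of the two energy ranges of Theorem 4.7, and every estimator fails with probability at least $c_Q$ at some signal in it.

For the quantile, the upper bound is item 2 of Theorem 4.5 with $x$ large in terms of $\beta$. The lower bound is item 1 of Theorem 4.7 with $Q=1$. Finally, $r_n\sim8\log n/(\log\log n)^2$. ∎
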